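# An $O(\log n/\log\log n)$-approximation for the Asymmetric Traveling Salesman Problem by Independent Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Asadpour, Goemans, Mądry, Oveis Gharan and Saberi that the metric asymmetric traveling salesman problem on $n\ge 3$ points has a randomized $(2+8\log n/\log\log n)$-approximation algorithm relative to the Held–Karp relaxation.

The new ingredient is a recursive way to sample a connected subgraph. The vertices of a minimal dense set independently pick one edge each, and the picked edges are contracted. A single induction gives the required concentration bound. The proof uses no spanning tree polytope, matroid exchange, entropy maximization or negative correlation.

## 1 Introduction

An instance of the asymmetric traveling salesman problem (ATSP) is a set $V$ of $n$ points with nonnegative rational costs satisfying $c(u,w)\le c(u,v)+c(v,w)$. The task is to find a cheapest tour, that is, a directed Hamiltonian cycle.

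Frieze, Galbiati and Maffioli [6] gave a $\log_2 n$-approximation. Asadpour et al. [2] improved the factor to $2+8\log n/\log\log n$. They round a solution of the Held–Karp relaxation to a random spanning tree with few edges in every cut, and then complete this tree to an Eulerian graph. Constant factors are now known [15, 16, 17], and two recent manuscripts [13] construct trees of constant thinness. Those stronger results have much longer proofs.

The simplest earlier proof of the bound of [2] that we know is due to Chekuri, Vondrák and Zenklusen [5]; see also Harvey's notes [9]. It replaces the maximum entropy distribution of [2] by swap rounding or pipage rounding, and has four steps.

1. Edmonds' theorem places the fractional solution in the spanning tree polytope.
2. The solution is rounded by exchanging edges in a convex decomposition into trees, or by walking through faces of the polytope.
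3. The edges of the resulting tree are shown to be negatively correlated, which gives a Chernoff bound.
4. Karger's cut counting theorem and Hoffman's circulation theorem finish the argument.

We replace the first three steps by an elementary recursion, whose analysis is Lemma 5.2 and the induction after it. The fourth step follows [2], except that a one-paragraph estimate takes the place of cut counting. The outside results we use are the polynomial solvability of the relaxation and textbook facts about network flows.

The method is summarized in Algorithm 1. Our main theorem (Theorem 6.3) shows that it achieves the factor of [2], constants included, for every $n\geq3$. The same calculation gives the factor $(2+o(1))\log n/\log\log n$.

### 1.1 Thin Connected Subgraphs

Let $x$ be an optimal Held–Karp solution, and let $F$ be a set of arcs that connects $V$ when directions are ignored. Suppose that the number of arcs of $F$ entering any set is at most $\alpha$ times the $x$-value entering it. The observation of [2] is that $F$ can then be completed to a tour at extra cost $\alpha\,c(x)$.

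Nothing here requires $F$ to be a tree, or an arc $a$ to appear with probability close to $x_a$. We allow that probability to be as large as $5x_a$. This affects only lower order terms in the approximation factor, and it gives the room needed for independent choices.

### 1.2 Rounding by Independent Choices in Dense Sets

A natural way to sample a connected subgraph is a random version of Borůvka's algorithm [4]: each vertex picks an incident edge with probability proportional to its weight, the picked edges are contracted, and the step is repeated. Random contractions of this kind are studied in [7]. The difficulty is that an edge can be a candidate in logarithmically many rounds.

We therefore perform the step only inside a minimal set $U$ of at least two vertices that spans weight at least $|U|-5/3$. The picked edges leave no vertex of $U$ isolated, and minimality then forces the contracted graph on $U$ to have $5/3$ times the connectivity we need. So we can multiply its weights by $3/5$ before recursing. One round uses an edge with probability at most twice its current weight, apart from a simple case with $|U|=2$. The total over all rounds is thus governed by
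$$2\left(1+\tfrac35+\left(\tfrac35\right)^2+\cdots\right)=5 .$$

The components of this idea have precedents. Passing to a minimal set that spans weight at least $|U|-1$ is a standard step in tree packing (see, for instance, Section 2.2 of the first manuscript in [13]), and pipage rounding works inside minimal tight sets. Perturbing a density threshold so that an extremal subgraph expands is the idea behind the expanders of Komlós and Szemerédi [11]. Anari and Oveis Gharan [1] used hierarchies of well-connected sets to study thin trees. Goemans, Harvey, Jain and Singh [8] used independent sampling to obtain the factor $O(\log n)$ for ATSP. We have not found the recursion above in the literature.

> **Algorithm 1** (ATSP on $n\ge3$ points)
>
> 1. Compute an optimal Held–Karp solution $x$. Let $G$ be its support, regarded as an undirected multigraph.
> 2. Draw $F=\mathrm{Sample}(G,x)$ using Algorithm 2.
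> 3. Compute a cheapest nonnegative integral circulation with value at least $1$ on every arc of $F$, and shortcut it to a tour.
> 4. Perform Steps 2 and 3 independently $\lceil n(2+8\log n/\log\log n)\rceil$ times, and output the cheapest tour.

Sections 2 and 3 fix notation and recall the relaxation. Section 4 turns thin subgraphs into tours. Section 5 presents the sampling procedure, and Section 6 proves the main theorem. Section 7 shows how to find a minimal dense set by minimum cut computations.

## 2 Notation

For a vector $w$ indexed by edges or arcs, $w(D)=\sum_{e\in D}w_e$. The cost of a vector $f$ on the arcs is $c(f)=\sum_a c(a)f_a$. The sets of arcs leaving and entering $S\subseteq V$ are $\delta^+(S)$ and $\delta^-(S)$. A *circulation* is a vector $f$ with $f(\delta^+(v))=f(\delta^-(v))$ for all vertices $v$.

Undirected graphs may have parallel edges, and their weights are positive rationals. We write $E(S)$ for the edges with both ends in $S$, and $\delta(S)$ for those with exactly one. Contracting a vertex set deletes the edges inside it. All other edges keep their identities and weights.

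Logarithms are natural. As usual, a randomized algorithm may draw from an explicitly given rational distribution.

## 3 The Held–Karp Relaxation

The relaxation has one variable for each ordered pair of distinct points:
$$
\begin{aligned}
\min\quad & c(x)\\
\text{s.t.}\quad & x(\delta^+(S))\ge 1 && \text{for } \emptyset\ne S\subsetneq V,\\
& x(\delta^+(v))=x(\delta^-(v))=1 && \text{for } v\in V,\\
& x\ge0 .
\end{aligned}
$$
It can be solved in polynomial time, and its value $\mathsf{OPT}_{\mathsf{HK}}$ is at most the cost of any tour. Fix an optimal solution $x$ with support $A$. Let $G=(V,A)$ be the undirected multigraph with one edge of weight $x_a$ for each arc $a\in A$. Opposite arcs are distinct parallel edges, so a set of edges of $G$ is also a set of arcs. Since $x$ is a circulation,
$$x(\delta^-(S))=x(\delta^+(S))=\tfrac12\,x(\delta(S))\qquad\text{for all } S\subseteq V. \tag{1}$$

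**Definition 3.1** *A weighted graph is* partition-connected *if, for every partition of its vertices into $p$ nonempty parts, the edges joining different parts have total weight at least $p-1$.*

The graph $(G,x)$ is partition-connected: for parts $V_1,\dots,V_p$ with $p\ge2$, that weight is $\sum_i x(\delta^+(V_i))\ge p$. Contraction preserves the property, because each partition of the contracted graph comes from a partition of the original one.

## 4 Thin Subgraphs and Tours

This section is the argument of [2, Theorem 4.2], stated for directed cuts.

**Definition 4.1** *The* thinness *of $F\subseteq A$ is*
$$\alpha(F)=\max_{\emptyset\ne S\subsetneq V}\frac{|F\cap\delta^-(S)|}{x(\delta^-(S))}.$$

**Theorem 4.2** *Given $F\subseteq A$ such that $(V,F)$ is connected as an undirected graph, one can find in polynomial time a tour of cost at most $c(F)+\alpha(F)\,\mathsf{OPT}_{\mathsf{HK}}$.*

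We use two standard facts about circulations [14, Theorem 11.2 and Corollary 12.2a].

**Theorem 4.3** *(a) (Hoffman) Let $l\le u$ be real vectors on the arcs of a digraph. If $l(\delta^-(S))\le u(\delta^+(S))$ for every vertex set $S$, then some circulation $f$ satisfies $l\le f\le u$.*

*(b) Let the costs be nonnegative and let $l$ be a nonnegative integral vector. If there is a circulation $f\ge l$, then a cheapest one can be chosen integral and found in polynomial time.*

**Proof of Theorem 4.2:** Let $l$ be the indicator vector of $F$, and let $u=l+\alpha(F)x$. By (1), every $S$ satisfies
$$l(\delta^-(S))\le\alpha(F)\,x(\delta^-(S))=\alpha(F)\,x(\delta^+(S))\le u(\delta^+(S)).$$
So Theorem 4.3 gives an integral circulation $f\ge l$ of cost at most $c(u)=c(F)+\alpha(F)\,\mathsf{OPT}_{\mathsf{HK}}$. Decompose $f$ into directed cycles, and keep at most $|F|$ of them that cover $F$. They form a connected Eulerian multigraph on $V$. By the triangle inequality, shortcutting an Euler tour of it does not increase the cost. □

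## 5 Sampling in Dense Sets and a Concentration Bound

The following theorem is the core of the paper. Its right-hand side is the generating function of a Poisson variable with mean $5w(D)$.

**Theorem 5.1** *Given a partition-connected graph $H$ with edge set $E$ and weights $w$, one can sample in polynomial time a set $F\subseteq E$ that always connects all vertices of $H$ and satisfies*
$$\mathbb E\big[t^{|F\cap D|}\big]\le\exp\big(5(t-1)\,w(D)\big)\qquad\text{for all } D\subseteq E \text{ and } t\ge1. \tag{2}$$
*In particular, $\Pr[e\in F]\le5w_e$ for every edge $e$.*

### 5.1 The Sampling Procedure

Call a vertex set $U$ *dense* if
$$|U|\ge2\qquad\text{and}\qquad w(E(U))\ge|U|-\tfrac53 .$$
If a partition-connected graph has at least two vertices, its whole vertex set is dense, as the partition into singletons shows.

> **Algorithm 2** $\mathrm{Sample}(H,w)$
>
> 1. If $H$ has one vertex, return $\emptyset$. Otherwise, find an inclusion-minimal dense set $U$.
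> 2. Each $v\in U$ independently picks one edge of $E(U)\cap\delta(v)$, with probability proportional to its weight. If $|U|=2$, only one of the two vertices picks. Let $P$ be the set of picked edges.
> 3. Obtain $H_{\rm in}$ from $(U,E(U))$ by contracting each component of $(U,P)$. Obtain $H_{\rm out}$ from $H$ by contracting $U$.
> 4. Return $P\cup\mathrm{Sample}(H_{\rm in},\frac35w)\cup\mathrm{Sample}(H_{\rm out},w)$, using fresh randomness in each call.

The next lemma shows that the procedure is well defined. For $v\in U$, let $d_v=w(E(U)\cap\delta(v))$.

**Lemma 5.2** *Let $U$ be a minimal dense set in a partition-connected graph $(H,w)$.*

1. *If $|U|\ge3$, then $d_v>1$ for all $v\in U$. If $|U|=2$, then $d_v\ge\frac13$ for both $v\in U$.*
2. *For every outcome of $P$, both $(H_{\rm in},\frac35w)$ and $(H_{\rm out},w)$ are partition-connected.*

**Proof:** If $|U|=2$, then $d_v=w(E(U))\ge\frac13$. If $|U|\ge3$, then $U\setminus\{v\}$ has at least two vertices and is not dense. Hence
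$$d_v=w(E(U))-w(E(U\setminus\{v\}))>\big(|U|-\tfrac53\big)-\big(|U|-1-\tfrac53\big)=1.$$

For the second part, $H_{\rm out}$ is a contraction of $H$, so only $H_{\rm in}$ needs attention. A partition of its vertices into $p\ge2$ parts gives a partition $U_1,\dots,U_p$ of $U$ into unions of components of $(U,P)$. Every vertex of $U$ meets an edge of $P$, so each $U_i$ has at least two vertices. By minimality, no $U_i$ is dense. The edges joining different parts therefore have weight
$$w(E(U))-\sum_{i=1}^p w(E(U_i))>\big(|U|-\tfrac53\big)-\sum_{i=1}^p\big(|U_i|-\tfrac53\big)=\tfrac53(p-1).$$
After multiplication by $\frac35$, this is still at least $p-1$. □

### 5.2 The Concentration Bound

**Proof of Theorem 5.1:** We use induction on the number of vertices, the case of one vertex being trivial. Both recursive calls are on smaller partition-connected graphs. Denote their outputs by $F_{\rm in}$ and $F_{\rm out}$. Then $P\cup F_{\rm in}$ connects $U$, and $F_{\rm out}$ connects $H_{\rm out}$, so $F$ connects $H$.

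To prove (2), put
$$a=(t-1)\,w(D\cap E(U)),\qquad b=(t-1)\,w(D\setminus E(U)).$$
Given $P$, the two calls are independent, and the induction hypothesis gives
$$\mathbb E\big[t^{|F_{\rm in}\cap D|}\,\big|\,P\big]\le\exp\big(5\cdot\tfrac35a\big)=\exp(3a),\qquad \mathbb E\big[t^{|F_{\rm out}\cap D|}\,\big|\,P\big]\le\exp(5b).$$

Next, $|P\cap D|$ is at most the number of vertices whose pick lies in $D$. The picks are independent, so
$$\mathbb E\big[t^{|P\cap D|}\big]\le\prod_{v\text{ picks}}\left(1+(t-1)\,\frac{w(D\cap E(U)\cap\delta(v))}{d_v}\right).$$

If $|U|\ge3$, this product is at most $\exp(2a)$, because $d_v>1$ and each edge has two ends. Together, the three bounds give $\exp(2a+3a+5b)$, which is the right-hand side of (2).

If $|U|=2$, the product has a single factor, which is at most $\exp(3a)$. In this case $H_{\rm in}$ has one vertex and $F_{\rm in}=\emptyset$. The total is at most $\exp(3a+5b)$, and (2) holds again.

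For $D=\{e\}$, inequality (2) reads $1+(t-1)\Pr[e\in F]\le\exp(5(t-1)w_e)$. Subtracting $1$, dividing by $t-1$ and letting $t\downarrow1$ gives $\Pr[e\in F]\le5w_e$. The running time is checked in Section 7. □

## 6 Thinness of the Sampled Subgraph

To pass from one cut to all cuts, we need the following estimate. Its proof is a coupling from network reliability that goes back to Lomonosov and Polesskii [12]; see also Karger [10].

**Lemma 6.1** *A partition-connected graph with vertex set $V$, $|V|=n$, and weights $w$ satisfies*
$$\sum_{S\subseteq V}n^{-w(\delta(S))}\le2\left(1+\tfrac1n\right)^{n-1}<6 .$$

**Proof:** Let each edge $e$ arrive at an independent exponential time of rate $w_e$. Let $K(\tau)$ be the number of components formed on $V$ by the edges that have arrived by time $\tau$. At time $\log n$, a set $S$ is a union of components with probability $n^{-w(\delta(S))}$. The sum in the lemma therefore equals $\mathbb E[2^{K(\log n)}]$.

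The process $K-1$ starts at $n-1$. While its value is $j$, it drops by one at a rate equal to the weight between components, which is at least $j$. For comparison, let $Y(\tau)$ count the survivors among $n-1$ particles with independent exponential lifetimes of rate $1$. This process also starts at $n-1$, and it drops from $j$ at rate exactly $j$. Coupling the successive waiting times, we may assume that $K-1\le Y$ at all times. Since $Y(\log n)$ is binomial with parameters $n-1$ and $1/n$,
$$\mathbb E\big[2^{K(\log n)}\big]\le2\,\mathbb E\big[2^{Y(\log n)}\big]=2\left(1+\tfrac1n\right)^{n-1}. \qquad\square$$

**Theorem 6.2** *Let $F=\mathrm{Sample}(G,x)$. For every $t>1$,*
$$\mathbb E[\alpha(F)]\le\frac{2\log n+5t-3}{\log t}.$$

**Proof:** Put $\beta=(2\log n+5(t-1))/\log t$ and
$$Z=\sum_{S\subseteq V}t^{\,|F\cap\delta^-(S)|-\beta\,x(\delta^-(S))}.$$
By (2) and (1), the term of $S$ has expectation at most
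$$\exp\big((5(t-1)-\beta\log t)\,x(\delta^-(S))\big)=n^{-x(\delta(S))}.$$
So $\mathbb E[Z]<6$ by Lemma 6.1.

We claim that $t^{\alpha(F)-\beta}\le Z$. If $\alpha(F)\le\beta$, this holds because the term of $S=\emptyset$ equals $1$. Otherwise, take a set $S$ attaining $\alpha(F)$. Its term has exponent $(\alpha(F)-\beta)\,x(\delta^-(S))\ge\alpha(F)-\beta$, which proves the claim.

Jensen's inequality now gives $\mathbb E[\alpha(F)]\le\beta+\log 6/\log t$. Since $\log6<2$, the theorem follows. □

We can now prove the main result.

**Theorem 6.3** *On a metric ATSP instance with $n\ge3$ points, Algorithm 1 runs in polynomial time and, with probability at least $1-\exp(-n)$, returns a tour of cost at most*
$$\left(2+\frac{8\log n}{\log\log n}\right)\mathsf{OPT}_{\mathsf{HK}}.$$
*As $n\to\infty$, the same holds with the factor $(2+o(1))\log n/\log\log n$.*

**Proof:** The running time is polynomial by Theorems 4.2 and 5.1. Write $L=\log n>1$. Theorem 5.1 gives $\mathbb E[c(F)]\le5\,\mathsf{OPT}_{\mathsf{HK}}$. By Theorems 4.2 and 6.2, for every $t>1$, one execution of Steps 2 and 3 yields a tour of expected cost at most $\rho(t)\,\mathsf{OPT}_{\mathsf{HK}}$, where
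$$\rho(t)=5+\frac{2L+5t-3}{\log t}.$$
The inequality $\log(L/4)\le L/4-1$ implies $4\log L\le L+3$. Hence
$$\rho(L)=1+\frac{4\log L+7L-3}{\log L}\le1+\frac{8L}{\log L}.$$
Also, $L/\log L>1$ and $\rho(L/\log L)=(2+o(1))L/\log L$. Let $\rho$ be the smaller of these two values of $\rho(t)$.

By Markov's inequality, one execution costs more than $(\rho+1)\mathsf{OPT}_{\mathsf{HK}}$ with probability at most $1-1/(\rho+1)$. (If $\mathsf{OPT}_{\mathsf{HK}}=0$, this probability is zero.) The algorithm makes at least $n(\rho+1)$ independent executions, so all of them exceed this cost with probability at most $\exp(-n)$. □

Both factors are therefore upper bounds on the integrality gap of the relaxation. The argument also produces thin trees. Applying Definition 4.1 to $S$ and its complement shows that every spanning tree $T\subseteq F$ satisfies $|T\cap\delta(S)|\le\alpha(F)\,x(\delta(S))$ for all $S$.

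## 7 Finding a Minimal Dense Set

It remains to check that Algorithm 2 runs in polynomial time. We use the standard reduction of density problems to minimum cuts (compare [3]). With $b_z=2-w(\delta(z))$, every vertex set $U$ satisfies
$$2\big(|U|-w(E(U))\big)=w(\delta(U))+\sum_{z\in U}b_z. \tag{3}$$
Add a source and a sink to $H$. Join each vertex $z$ to the sink with capacity $b_z$ if $b_z>0$, and to the source with capacity $-b_z$ otherwise. The cut whose source side consists of the source and $U$ has capacity equal to (3) plus a constant.

Given a vertex set $W$ and distinct $u,v\in W$, merge $u$ and $v$ into the source, and merge the vertices outside $W$ into the sink. One minimum cut computation then minimizes (3) subject to $\{u,v\}\subseteq U\subseteq W$. Trying all pairs $u,v$ finds a dense subset of $W$ whenever there is one.

Now start with $U$ equal to the whole vertex set. As long as $U\setminus\{z\}$ contains a dense set for some $z\in U$, replace $U$ by that set. Each replacement shrinks $U$, and the final set is a minimal dense set.

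Finally, if $H$ has $k\ge2$ vertices, then $H_{\rm in}$ has at most $|U|-1$ and $H_{\rm out}$ has $k-|U|+1$. By induction, Step 2 is executed at most $1+(|U|-2)+(k-|U|)=k-1$ times in total. Every weight that occurs is an input weight multiplied by $(3/5)^j$ with $j<k$, so it has polynomial encoding length. This completes the proof of Theorem 5.1.
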